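# Maximal Convex Sets without Unary Matrices and Deep Cuts for Unary Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deepest intersection cuts for unary (rank-one constrained) programs come from maximal convex sets with no matrix $xx^T$ in their interior. These sets have been classified for $2\times2$ matrices. For matrices of any size, we give a necessary and sufficient limit criterion for maximality and classify the maximal sets which are *regular*. Regularity means that the normals depend continuously on their contact points and satisfy a quadratic growth condition. A cone with such normals is a maximal set exactly when the contact points form a closed manifold whose dimension is the number of positive eigenvalues of each normal. As a consequence, every ball without unary matrices in its interior lies in an explicit maximal set, whose cut costs one eigenvalue per coefficient. On suitable programs with $n\times n$ matrices, this single cut gives a bound larger by a factor of order $\sqrt n$ than all cuts from $2\times2$ submatrices at the same vertex together. Irregular maximal sets exist. However, after the matrices are bordered by zeros, regular sets approximate every valid cut with nonnegative coefficients for a simplicial cone.

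**Key words:** Unary programs, Indefinite quadratic optimization, Intersection cuts, Outer-product-free sets

## 1. Introduction

Let $\mathcal S_n$, $n\ge2$, be the space of real symmetric $n\times n$ matrices, and let
$$\mathcal U_n:=\{xx^T:x\in\mathbb R^n\}$$
be its subset of *unary* matrices. For a polytope $P\subset\mathbb R^d$ and an affine mapping $U(z)=U^0+\sum_i z_iU^i$ into $\mathcal S_n$, consider the *unary program*
$$\min\{h^Tz:\ z\in P,\ U(z)\in\mathcal U_n\}.\tag{1.1}$$
Every bounded quadratically constrained quadratic program can be put into this form.

Ramana (1993) derived cutting planes for (1.1) from Weyl's inequalities. Horst and Raber (1998) obtained convergent algorithms by removing balls around infeasible vertices. They closed by asking for deeper cuts and for new characterizations of unarity.

Their cuts belong to the scheme of Tuy (1964) and Balas (1971). Call a closed convex set $C\subset\mathcal S_n$ *free* if its interior is nonempty and contains no unary matrix. Call it *maximal* if, in addition, no other free set contains it. A free set around the current point yields a cut, and a larger set yields a cut at least as deep. The search for the deepest cuts is therefore a search for the maximal sets.

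The closest earlier work is that of Bienstock, Chen and Muñoz (2020), who use the term *outer-product-free*. They proved that maximal sets are cones. They found two families, namely halfspaces and cones defined by a $2\times2$ submatrix, and showed that there are no others when $n=2$. They also derived cuts from the largest free ball and from enlargements of it. For the different problem of a single quadratic inequality, Muñoz and Serrano (2022) constructed maximal sets, and Muñoz, Paat and Serrano (2022, 2026) characterized all of them by nonexpansive mappings. We borrow from these authors the ideas of exposing an inequality by a sequence of points and of using nonexpansive mappings.

Section 2 collects notation and two lemmas. Section 3 gives a criterion which applies to all maximal sets. It shows that, except for halfspaces, each extreme normal $A$ satisfies $Ax=0$ for some nonzero contact point $xx^T$.

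Section 4 contains the main result. If the normals depend continuously on the contact points and grow quadratically along the contact set, then freeness and maximality are both equivalent to a local condition on dimension and inertia. Nothing has to be verified away from the contact set. This produces infinite-dimensional families of maximal sets for every $n\ge3$.

Section 5 enlarges every free ball to an explicit maximal set and computes its cut. Section 6 proves the $\sqrt n$ separation and the approximation result stated in the abstract.

## 2. Preliminaries

We write $A\cdot X=\operatorname{tr}(AX)$ and $A[x]=x^TAx$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $|x|$ is the Euclidean norm. Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_n$. For a unit vector $x$, let $P_x=I-xx^T$.

For a nonempty compact set $K\subset\mathcal S_n$ with $0\notin\operatorname{conv}K$, put
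$$C_K=\{X:A\cdot X\ge0\ \ \forall A\in K\},\qquad m_K(x)=\min_{A\in K}A[x].$$
The interior of $C_K$ is nonempty and is described by the strict inequalities. Hence
$$C_K\text{ is free}\iff m_K(x)\le0\quad\forall x\in\mathbb R^n.\tag{2.1}$$
In this case we say that $K$ *covers*.

Let $C\ne\mathcal S_n$ be a closed convex cone with an interior point $Y$. A *normal* of $C$ is a matrix $A\ne0$ with $A\cdot X\ge0$ on $C$. The normals with $A\cdot Y=1$ form a compact convex set $K$, the *base* at $Y$, and $C=C_K$.

**LEMMA 2.1.**

(i) *Every free set lies in a free cone.*

(ii) *A free cone with base $K$ is maximal if and only if no proper compact convex subset of $K$ covers.*

*Proof.* Assertion (i) is due to Bienstock et al. (2020). The set $\bigcup_{t>0}t\operatorname{int}C$ is open, convex and disjoint from the cone $\mathcal U_n$, so its closure is a free cone containing $C$.

By the bipolar theorem, the closed convex cones $C'\neq\mathcal S_n$ containing $C$ correspond bijectively to the nonempty compact convex subsets of $K$. Thus (ii) follows from (i) and (2.1). □

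In particular, the halfspace $A\cdot X\ge0$ is maximal whenever $A\ne0$ is negative semidefinite. The next lemma is the usual first-order condition for a max-min problem.

**LEMMA 2.2.** *Let $K$ be compact and convex, and let $x$ maximize $m_K$ on the unit sphere, with value $\mu$. Then $Bx=\mu x$ for some $B\in K$.*

*Proof.* Let $K_0=\{B\in K:B[x]=\mu\}$. The set $\{Bx-\mu x:B\in K_0\}\subset x^\perp$ is compact and convex. If it misses $0$, there are $y\perp x$ and $\delta>0$ such that $y^TBx\ge\delta$ on a relatively open neighbourhood of $K_0$ in $K$. On the rest of $K$, the difference $B[x]-\mu$ has a positive lower bound. Hence $m_K(x+ty)\ge\mu+2\delta t-O(t^2)$ for small $t>0$. Since $|x+ty|^2=1+O(t^2)$, this contradicts the choice of $x$. □

We also recall how a cut arises. Let $\bar z$ be a vertex of the current relaxation with $Y=U(\bar z)\notin\mathcal U_n$. A basis at $\bar z$ represents every feasible point as $\bar z+\sum_i s_iw^i$ with $s\ge0$. Put $R^i=U(\bar z+w^i)-Y$. If $C$ is a free cone with $Y\in\operatorname{int}C$ and base $K$ at $Y$, define
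$$\psi_C(R)=\max_{A\in K}(-A\cdot R).\tag{2.2}$$
This function is sublinear. By (2.1), $\psi_C(R)\ge1$ whenever $Y+R$ is unary. Therefore
$$\sum_i\psi_C(R^i)\,s_i\ge1\tag{2.3}$$
is a valid cut.

## 3. A criterion for maximality

**THEOREM 3.1.** *Let $C$ be a free cone, not a halfspace, with base $K$. Then $C$ is maximal if and only if, for each exposed point $A$ of $K$, there are unit vectors $x^j\to x$ such that*

(i) *$Ax=0$ and $xx^T\in C$;*

(ii) *every sequence $B^j\in K$ with $B^j[x^j]\le0$ converges to $A$.*

*In that case, every extreme point $A$ of $K$ satisfies* (i) *for some unit vector $x$.*

*Proof.* Assume the condition, and let $K'\subset K$ be a compact convex set which covers. Choosing $B^j\in K'$ in (ii) shows that $K'$ contains all exposed points of $K$. These are dense in the extreme points by Straszewicz's theorem (Rockafellar, 1970: Theorem 18.6). Hence $K'=K$, and $C$ is maximal.

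Conversely, let $C$ be maximal, and let $A$ be the unique maximizer of a linear function $\ell$ on $K$. For small $t>0$, the set
$$K_t=\{B\in K:\ell(B)\le\ell(A)-t\}$$
is nonempty and does not cover. Thus $m_{K_t}$ has a positive maximum $\mu_t$ on the unit sphere, attained at some $x^t$. Every $B\in K$ with $B[x^t]\le0$ lies in $K\setminus K_t$. These sets shrink to $A$ as $t\to0$, which gives (ii).

By Lemma 2.2, there is $D^t\in K_t$ with $D^tx^t=\mu_tx^t$. This matrix minimizes the linear function $B\mapsto B[x^t]$ on $K_t$. It does not minimize it on $K$, because $K$ covers. By convexity, the additional constraint must be active. So $\ell(D^t)=\ell(A)-t$, and $D^t\to A$.

Choose $B^t\in K$ with $B^t[x^t]\le0$. Then
$$0<\mu_t\le(D^t-B^t)[x^t]\to0.$$
Along a sequence $t\to0$ for which $x^t\to x$, we obtain $Ax=0$. Each $B\in K\setminus\{A\}$ belongs to $K_t$ for small $t$, so $B[x]\ge0$. Hence $xx^T\in C$.

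The final assertion follows from Straszewicz's theorem and compactness of the sphere. □

The sequence in (ii) cannot always be taken constant.

**EXAMPLE 3.1.** Let
$$C=\{X\in\mathcal S_3:X_{12}\ge0,\ X_{13}\ge0,\ X_{23}\le0\}.$$
This cone is free, since $X_{12}X_{13}X_{23}$ is a square when $X$ is unary. It has a triangular base whose vertices are the forms $x_1x_2$, $x_1x_3$ and $-x_2x_3$.

At each of the vectors $(t,-t,1)$, $(t,1,-t)$ and $(1,t,t)$, the corresponding vertex has value $-t^2$ and the other two have value $t$. Letting $t\downarrow0$ verifies the criterion, so $C$ is maximal. Yet no unary matrix lies in the relative interior of a facet.

## 4. Classification of regular cones

Theorem 3.1 suggests indexing the normals by vectors in their kernels. We represent points of the projective space $\mathbb{RP}^{n-1}$ by unit vectors, identifying $x$ with $-x$.

**DEFINITION 4.1.** A *regular field* consists of a nonempty compact set $M\subset\mathbb{RP}^{n-1}$ and a continuous mapping $x\mapsto A_x$ from $M$ to $\mathcal S_n\setminus\{0\}$ such that, for some $c>0$,
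$$A_xx=0,\qquad A_x[y]\ge c\,|P_xy|^2\qquad\forall x,y\in M.\tag{4.1}$$
Its cone is $C_A=\{X:A_x\cdot X\ge0\ \ \forall x\in M\}$. A free cone of this form is called *regular*.

Nothing beyond compactness is assumed about $M$. The strict inequalities $A_x\cdot X>0$ always have a common solution. This is clear when $M$ is a single point. Otherwise, take $X=yy^T+y'y'^T$ for two distinct points $y,y'\in M$. Thus (2.1) applies to $\{A_x:x\in M\}$.

**THEOREM 4.1.** *For a regular field, the following assertions are equivalent:*

(i) *$C_A$ is free;*

(ii) *$C_A$ is a maximal free set;*

(iii) *for some $r$, the set $M$ is an $r$-dimensional topological manifold without boundary, and every $A_x$ has exactly $r$ positive eigenvalues.*

*If they hold, then $M$ is connected and is locally the graph of a Lipschitz mapping.*

We first describe an arbitrary regular field near a point $e\in M$. Let $W_+\subset e^\perp$ be spanned by the eigenvectors of $A_e$ with positive eigenvalues. Let $W_-$ be its orthogonal complement in $e^\perp$. For $x$ near $e$, use the representative $\hat x=x/(e^Tx)\in e+e^\perp$.

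**LEMMA 4.1.** *There are $\gamma>0$ and a compact neighbourhood $M_0$ of $e$ in $M$ with the following properties.*

(a) *$\|A_x-A_e\|_2\le\gamma/2$ on $M_0$.*

(b) *$Q=A_e-\gamma I$ is positive definite on $W_+$ and negative definite on $W_-$.*

(c) *For some $D\subset W_+$ and some $\varphi:D\to W_-$ with $\varphi(0)=0$,*
$$\{\hat x:x\in M_0\}=\{e+\xi+\varphi(\xi):\xi\in D\}.$$
*The mapping $\varphi$ is nonexpansive for the Euclidean norms $Q[\cdot]^{1/2}$ on $W_+$ and $(-Q[\cdot])^{1/2}$ on $W_-$.*

*Proof.* Choose $\gamma\le c/4$ smaller than all positive eigenvalues of $A_e$. This gives (b). Choose $M_0$ so that (a) holds and $(e^Tx)^2\ge1/2$ on $M_0$.

For $x,y\in M_0$, put $v=\hat y-\hat x$. Since $v\perp e$, we have $|P_xv|^2\ge(e^Tx)^2|v|^2$. By (4.1),
$$A_x[v]=A_x[\hat y]\ge c|P_x\hat y|^2=c|P_xv|^2\ge\tfrac c2|v|^2.$$
Together with (a), this gives $Q[v]\ge0$. The subspaces $W_+$ and $W_-$ are $Q$-orthogonal, so this inequality is (c). □

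*Proof of Theorem 4.1.*

**(iii) ⇒ (i).** If $r=0$, then $A_x$ is negative semidefinite and (2.1) holds. Let $r\ge1$.

Denote by $\Pi_x$ the orthogonal projector onto the positive eigenspace of $A_x$. The number of positive eigenvalues is constant, so they are locally bounded away from the remaining ones. Hence $\Pi_x$ is continuous in $x$, and its ranges form a vector bundle $E$ of rank $r$ over $M$. Each $v\in\mathbb R^n$ defines a section
$$\sigma_v(x)=\Pi_xv,$$
and $\sigma_v(x)=0$ implies $A_x[v]\le0$. By (2.1), it suffices to prove that every section of $E$ has a zero.

Fix $e\in M$. By (4.1), the section $\sigma_e$ vanishes only at $e$. We compute its local degree there. By Lemma 4.1, the mapping $x\mapsto\xi\in W_+$ is continuous and injective near $e$. Since $\dim M=\dim W_+=r$, invariance of domain makes it a chart. The projector $\Pi_e$ trivializes $E$ near $e$. Using $\Pi_x\hat x=0$ and $|\varphi(\xi)|=O(|\xi|)$, we find
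$$\Pi_e\sigma_e(x)=-\Pi_e\Pi_x\big(\xi+\varphi(\xi)\big)=-\xi+o(|\xi|).$$
The local degree is therefore $\pm1$.

We now use the mod 2 Thom class $\tau\in H^r(E,E\setminus0;\mathbb Z_2)$, which restricts to the generator in each fibre (Milnor and Stasheff, 1974: Section 8 and Appendix A). Since the local degree is odd, $\sigma_e^*\tau$ generates $H^r(M,M\setminus\{e\};\mathbb Z_2)$. Its image in $H^r(M;\mathbb Z_2)$ takes the value $1$ on the fundamental class of the compact manifold $M$.

Any two sections are homotopic, so all sections give this same nonzero class in $H^r(M;\mathbb Z_2)$. A section without zeros would give the zero class. This proves (i).

**(i) ⇒ (iii).** Fix $e\in M$ and apply Lemma 4.1. By the theorem of Kirszbraun (1934), a nonexpansive mapping from a subset of one Euclidean space into another has a nonexpansive extension to the whole space. Let $\Phi:W_+\to W_-$ be such an extension of $\varphi$.

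Suppose that $W_+\setminus D$ contains points $\xi$ arbitrarily close to $0$, and put $v=e+\xi+\Phi(\xi)$. For $x\in M_0$, we have $v\ne\hat x$ and $Q[v-\hat x]\ge0$. Therefore
$$A_x[v]=A_x[v-\hat x]\ge Q[v-\hat x]+\tfrac\gamma2|v-\hat x|^2>0.$$
On $M\setminus M_0$, the values $A_x[e]$ have a positive lower bound by (4.1). Hence $A_x[v]>0$ there too when $\xi$ is small. This puts $vv^T$ in the interior of $C_A$, contrary to (i).

Thus $D$ is a neighbourhood of $0$ in $W_+$. Near $e$, the set $M$ is a Lipschitz graph whose dimension is the number of positive eigenvalues of $A_e$. By invariance of dimension, this number is constant on each component $M'$ of $M$.

The restriction of the field to $M'$ satisfies (iii), so it covers by the first part of the proof. But a point $y\in M\setminus M'$ would satisfy $A_x[y]>0$ for all $x\in M'$. Hence $M=M'$. This proves (iii) and the last assertion of the theorem.

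**(i) ⇒ (ii).** Scale the field so that $A_x\cdot Y=1$ for an interior point $Y$ of $C_A$. The base is then $K=\operatorname{conv}\{A_x:x\in M\}$. By (4.1), for $y\in M$, the only $B\in K$ with $B[y]\le0$ is $A_y$. Every convex subset of $K$ which covers therefore contains all $A_y$ and equals $K$. Now apply Lemma 2.1.

The implication (ii) ⇒ (i) is immediate. □

The last step shows that the scaled matrices $A_x$ are exactly the extreme points of the base. So $r$ is determined by the cone, and we call it the *order*.

The next statement gives an intrinsic condition under which a maximal set belongs to this classification.

**COROLLARY 4.1.** *Let $C$ be maximal and not a halfspace, with base $K$, and put $M=\{x\in\mathbb{RP}^{n-1}:xx^T\in C\}$. Suppose that, for each $x\in M$, only one $A_x\in K$ satisfies $A_x[x]=0$, and that these matrices satisfy the inequality in (4.1). Then $C$ is the regular cone $C_A$, and Theorem 4.1* (iii) *holds.*

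*Proof.* Uniqueness and compactness make $A_x$ continuous. Each $x\in M$ maximizes $m_K$ on the sphere with value $0$, so Lemma 2.2 gives $A_xx=0$. By Theorem 3.1, every extreme point of $K$ is some $A_x$. Thus $C=C_A$. □

**EXAMPLE 4.1.** Let $M=\mathbb{RP}^{n-1}$ and $A_x=P_xB_xP_x$, where $B_x$ is any continuous field of positive definite matrices. Then $C_A$ is maximal of order $n-1$. Two such fields $A_x$ give the same cone only if they are proportional at every point. For $n\ge3$, the family is therefore infinite-dimensional.

Each member also characterizes unarity: a positive semidefinite $X$ is unary if and only if $\min_xA_x\cdot X\le0$. Indeed, $A_x\cdot X=0$ forces the range of $X$ into $\mathbb Rx$. The choice $B_x=I$ gives the condition $\operatorname{tr}X\le\lambda_n(X)$ of Ramana (see Horst and Raber, 1998: Lemma 3.1).

**EXAMPLE 4.2.** The manifold $M$ need not be linear. Let $\Gamma:\mathbb R^{r+1}\to\mathbb R^{n-r-1}$ have Lipschitz constant $\theta<1$ and satisfy $\Gamma(tu)=t\Gamma(u)$ for all real $t$. For a unit vector $\beta$, assign to the point spanned by $(\beta,\Gamma(\beta))$ the form
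$$(u,v)\mapsto|P_\beta u|^2-|v-(\beta^Tu)\Gamma(\beta)|^2.$$
It has exactly $r$ positive eigenvalues. For $v=\Gamma(u)$, the second square is at most $\theta^2|P_\beta u|^2$. Hence (4.1) holds with $c=(1-\theta^2)/(1+\theta^2)$, and the cone is maximal of order $r$.

## 5. Implementable cuts from maximal cones

Let $Y\notin\mathcal U_n$, and let $\rho$ be its Frobenius distance from $\mathcal U_n$. If $Y$ has no positive eigenvalue, then $\rho=\|Y\|$. In this case the maximal halfspace $Y\cdot X\ge0$ contains the ball of radius $\rho$ about $Y$.

Suppose now that $Y$ has $p\ge1$ positive eigenvalues. From $\|Y-xx^T\|^2=\|Y\|^2-2Y[x]+|x|^4$ we get
$$\rho^2=\|Y\|^2-\lambda_n(Y)^2.$$
Let $L\in\mathbb R^{n\times p}$ have as columns orthogonal eigenvectors for the positive eigenvalues, scaled so that $\Lambda=L^TL$ is the diagonal matrix of these eigenvalues. Then $Y=LL^T-N$, where $N$ is positive semidefinite and $NL=0$. Define
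$$C(Y)=\{X\in\mathcal S_n:\ \lambda_{\max}(L^TXL)\le Y\cdot X\}.\tag{5.1}$$

**THEOREM 5.1.** *Let $Y\notin\mathcal U_n$ have $p\ge1$ positive eigenvalues.*

(i) *$C(Y)$ is a maximal free cone, regular of order $p-1$.*

(ii) *$C(Y)$ contains the ball of radius $\rho$ about $Y$.*

(iii) *Every regular cone containing this ball has order $p-1$.*

*Proof.* (i) Let $M$ be the projective space of the range of $L$. For $x\in M$, put $y=L^Tx/|L^Tx|$ and
$$A_x=Y-Lyy^TL^T=LP_yL^T-N.$$
These matrices define (5.1). They are nonzero because $Y$ is not unary, they satisfy $A_xx=0$, and they have exactly $p-1$ positive eigenvalues. For $x'\in M$,
$$A_x[x']=\min_{t\in\mathbb R}|L^T(x'-tx)|^2\ge\lambda_{\min}(\Lambda)\,|P_xx'|^2.$$
Since $\dim M=p-1$, Theorem 4.1 applies.

(ii) We have $A_x\cdot Y=\|Y\|^2-|\Lambda y|^2\ge\rho^2$. Moreover, $(y^T\Lambda y)^2\le|\Lambda y|^2$ gives
$$\|A_x\|^2=\|Y\|^2-2|\Lambda y|^2+(y^T\Lambda y)^2\le A_x\cdot Y.$$
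Multiplying the two bounds yields $A_x\cdot Y\ge\rho\|A_x\|$, which is (ii).

(iii) Let $f$ be a unit eigenvector for $\lambda_n(Y)$, and put $X=\lambda_n(Y)ff^T$. This unary matrix lies on the boundary of the ball, and hence on the boundary of the given cone. Some matrix of the cone's field therefore supports the ball at $X$. It must be a positive multiple of $Y-X$, which has $p-1$ positive eigenvalues. □

Thus, among regular cones, every order is needed to accommodate the largest free balls.

**COROLLARY 5.1.** *Let $Y=U(\bar z)$ be as in Theorem 5.1, and put $\Delta=\|Y\|^2I_p-\Lambda^2$. The cut (2.3) from $C(Y)$ has the coefficients*
$$\gamma_i=\lambda_{\max}\Big(\Delta^{-1/2}\big(L^TR^iL-(Y\cdot R^i)I_p\big)\Delta^{-1/2}\Big),\tag{5.2}$$
*and $\gamma_i\le\|R^i\|/\rho$.*

*Proof.* The matrix $\Delta$ is positive definite, and $A_x\cdot Y=y^T\Delta y$. So (2.2) is the maximum of a generalized Rayleigh quotient, which equals (5.2). The bound follows from $\|A_x\|\le A_x\cdot Y/\rho$. □

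The numbers $\|R^i\|/\rho$ are the coefficients of the cut from the largest free ball about $Y$. For orthonormal $U^i$, the cut (6.9) of Horst and Raber (1998) has the coefficients $\|R^i\|/\varepsilon$, where
$$\varepsilon=\max\{-\lambda_1(Y),\lambda_{n-1}(Y)\}\le\rho.$$
Hence (5.2) dominates both cuts coefficient by coefficient. It requires one spectral decomposition of $Y$ and one largest eigenvalue for each edge.

## 6. Strength of the cuts

We first compare (5.2) with cuts from small submatrices. Suppose that a cone depends only on one $2\times2$ submatrix, principal or not, in any basis of $\mathbb R^n$. Each of its normals is then a sum of two products of linear forms, so it has at most two positive eigenvalues. The case $r=2$ of the next result covers all these cones at once.

**THEOREM 6.1.** *There is an absolute constant $\kappa$ with the following property. For every $n\ge2$, there is a feasible program (1.1) with $d=O(n^2)$ whose linear relaxation has the unique, nondegenerate optimal vertex $0$, and for which:*

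(i) *the single cut (5.2) at $0$ raises the optimal value to at least $1$;*

(ii) *for each $1\le r\le n$, the optimal value stays at most $\kappa r/\sqrt n$ after adding all cuts (2.3) at $0$ from free cones having a normal with at most $r$ positive eigenvalues.*

*Proof.* Put $\nu=\dim\mathcal S_n$ and $m=1000\nu$. Let $G^1,\dots,G^m$ be independent standard Gaussian elements of the Euclidean space $\mathcal S_n$. The symmetrization and contraction inequalities (Ledoux and Talagrand, 1991: Lemma 6.3 and Theorem 4.12) give
$$\mathbb E\sup_{\|B\|=1}\left|\frac1m\sum_i|B\cdot G^i|-\sqrt{2/\pi}\right|\le4\,\mathbb E\Big\|\frac1m\sum_iG^i\Big\|\le4\sqrt{\nu/m}<0.13.$$
By Markov's inequality, the supremum is below $0.29$ with probability greater than $1/2$.

Put $g_i=(\|G^i\|_2+|\operatorname{tr}G^i|)/(n-1)$. The standard bound $\mathbb E\|G^i\|_2=O(\sqrt n)$ and the bound $\mathbb E|\operatorname{tr}G^i|\le\sqrt n$ give $\mathbb Eg_i=O(n^{-1/2})$. By Markov's inequality again, we can fix nonzero matrices $G^i$ with
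$$\frac1m\sum_i|B\cdot G^i|\ge\tfrac12\|B\|\quad\forall B\in\mathcal S_n,\qquad\frac1m\sum_ig_i\le\frac{\kappa}{4\sqrt n}.\tag{6.1}$$

Let $d=2m$ and $U^0=I$. Let the remaining $U^j$ be the matrices $\pm G^i$, each with objective coefficient $g_i$. Take $P=\{z\ge0:\sum_jz_j\le b\}$. By (6.1), the $G^i$ span $\mathcal S_n$, so the program is feasible for a sufficiently large $b\ge4n$.

At $z=0$, formula (5.2) gives the coefficients
$$\frac{\lambda_n(U^j)-\operatorname{tr}U^j}{n-1}\le h_j.$$
This proves (i).

For (ii), let $K$ be the base at $I$ of a cone $C$ as described, and let $A\in K$ have at most $r$ positive eigenvalues. Since $\operatorname{tr}A=1$, some unit vector $f$ satisfies $A[f]\ge1/r$. Since $K$ covers, some $A'\in K$ satisfies $A'[f]\le0$. Thus $\|A-A'\|\ge1/r$. By (2.2) and (6.1),
$$\sum_i\big(\psi_C(G^i)+\psi_C(-G^i)\big)\ge\sum_i|(A-A')\cdot G^i|\ge\frac m{2r}.$$
Consequently, the point with all coordinates equal to $2r/m$ satisfies every such cut. It belongs to $P$, and its objective value is at most $\kappa r/\sqrt n$. □

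Finally, we examine what is lost by using only regular cones. Write $X\oplus0\in\mathcal S_{2n}$ for $X$ bordered by zeros. This matrix is unary exactly when $X$ is.

**THEOREM 6.2.** *Let $D\subset\mathcal S_n$ be nonempty, compact, convex and disjoint from $\mathcal U_n$.*

(i) *If $\lambda_{n-1}>0$ on $D$, then $D$ lies in the interior of a cone from Example 4.1.*

(ii) *In every case, $D\oplus0$ lies in the interior of a regular cone of order $n-1$ in $\mathcal S_{2n}$.*

*Proof.* (i) Fix a unit vector $x$. By eigenvalue interlacing, no $X\in D$ is negative semidefinite on $x^\perp$. Separate the compact convex set of these restrictions from the negative semidefinite cone. This gives a positive semidefinite $B$ with $P_xBP_x\cdot X>0$ on $D$. Adding a small multiple of $I$ makes $B$ positive definite.

The same $B$ works for all points near $x$, and the requirements on $B$ are convex. A partition of unity on $\mathbb{RP}^{n-1}$ therefore yields a continuous field $B_x$ as required.

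(ii) Separate $D$ from the ray $\mathbb R_+xx^T$, and then subtract a small multiple of $I$ from the separating matrix. This gives $B$ with $B\cdot X>0$ on $D$ and $B[x]<0$. As before, we obtain a continuous field $B_x$ with these two properties.

For large $t$, the matrix $N_x=B_x-t^2P_x$ is negative definite for every $x$. Otherwise there would be unit vectors $x^j,u^j$ with $B_{x^j}[u^j]\ge j|P_{x^j}u^j|^2$. A limit point would satisfy $u=\pm x$ and $B_x[x]\ge0$, which is impossible.

To the point $(0,x)\in\mathbb{RP}^{2n-1}$, assign the form
$$(u,v)\mapsto|P_x(v+tu)|^2+N_x[u].$$
It has $(0,x)$ in its kernel, has exactly $n-1$ positive eigenvalues, and takes the value $|P_xy|^2$ at $(0,y)$. By Theorem 4.1, these forms define a regular cone of order $n-1$. Their restrictions to $v=0$ are the forms $B_x$, so $D\oplus0$ lies in its interior. □

**COROLLARY 6.1.** *Let $\gamma_i\ge0$, and suppose that $\sum_i\gamma_is_i\ge1$ for all $s\ge0$ with $Y+\sum_is_iR^i\in\mathcal U_n$. Then, for every $\eta>0$, some regular cone in $\mathcal S_{2n}$, applied to $U\oplus0$, yields a cut with coefficients at most $\gamma_i+\eta$.*

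*Proof.* Let $D$ be the convex hull of $Y$ and the points $Y+R^i/(\gamma_i+\eta)$. Each point of $D$ has a representation with $s\ge0$ and $\sum_i\gamma_is_i<1$, so $D\cap\mathcal U_n=\emptyset$. Apply Theorem 6.2 (ii) and (2.2). □

## 7. Conclusion

For cones given by regular fields, freeness and maximality reduce to one local condition: the contact set is a manifold whose dimension equals the number of positive eigenvalues of the normals. This leads to the explicit maximal cones (5.1). Their cuts dominate the ball cuts and can be stronger, by a factor of order $\sqrt n$, than all $2\times2$ cuts at the same vertex together.

The classification does not extend to all maximal sets. A regular cone has either one or infinitely many extreme normals up to scaling, so Example 3.1 is irregular. For such sets we have only the limit criterion of Theorem 3.1. Theorem 6.2 is an existence statement and gives no efficient choice of the field. We have not tested (5.2) numerically, and we make no convergence claim for an algorithm which uses it without branching.
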